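\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{A short proof of the lower bound for online learning\\ with feedback graphs and switching costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a learner who pays $c$ for each change of action and observes losses through a sequence of $T$ feedback graphs. Rangi and Franceschetti stated that the expected regret is at least $b\,c^{1/3}\beta^{1/3}T^{2/3}/\log T$ when the graphs share an independent set of size $\beta>1$. We give a short, self-contained proof of this bound. Earlier proofs of such bounds rest on the multi-scale random walk of Dekel, Ding, Koren and Peres. Our adversary instead applies the square root of the summation matrix to white noise and thresholds the result. The information gained from a switch is then bounded by the alternating series test, and no tree, clipping or concentration inequality is needed. The proof also avoids a known error in the original argument. The constant $b$ must depend on the graphs in general, but we show that it is absolute once $T$ is large in terms of $\beta$ and $c$. The same proof improves $\log T$ to $\log^{2/3}T$, which is the optimal power for bandits.
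\end{abstract}

\section{Introduction}
Online learning models repeated decisions as a game between a player and an adversary. In each of $T$ rounds the player picks one of $K$ actions and suffers a loss that the adversary fixed in advance. In many applications a change of action has its own price, called the Switching Cost (SC). The regret compares the player's total cost with that of the best single action.

The difficulty of the game depends on what the player sees. In the Expert setting all losses are shown, and in the Multi-Armed Bandit (MAB) setting only the loss of the chosen action is shown. The Partial Information (PI) setting lies between them: a graph $G_t$ specifies which losses each action reveals in round $t$.

The main theorem of Rangi and Franceschetti \cite[Theorem 1]{RF} concerns the PI setting with SC $c$. Suppose that the largest set of actions that is independent in all of $G_1,\dots,G_T$ has size $\beta>1$. The theorem asserts that there are then a constant $b>0$ and an adversary such that, if $T\ge 27c\log_2^{3/2}(T)/\beta^2$, every player has expected regret at least
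\begin{equation}\label{eq:RF}
b\,c^{1/3}\beta^{1/3}T^{2/3}/\log_2 T .
\end{equation}

\subsection{Contributions}
We prove \eqref{eq:RF} for arbitrary directed, time-varying graphs and for the whole stated range of $c$ and $T$. The only outside tools are the chain rule for relative entropy and Pinsker's inequality. Three changes make the proof simpler than those of \cite{DDKP,RF}.

\emph{A convolution replaces the multi-scale random walk.} The noise shared by the actions is $A\xi$, where $\xi$ is white noise and $A^2$ is the matrix that takes partial sums. One harmonic sum bounds both the variance of this noise and the information carried by a switch. The parent function, the ancestor sets, the cuts, and the depth and width estimates all disappear.

\emph{A threshold replaces clipping.} Each random loss is determined by the sign of a Gaussian variable, so it is bounded by construction. There is no tail bound, no union bound, and no comparison between a clipped and an unclipped game. The noise in the threshold also hides the best action from a player who sees several actions at once.

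\emph{One identity replaces the case analysis.} Everything the player sees is a function of a list of fresh Gaussian variables with predictable shifts. The relative entropy is a sum of squared shifts, whatever the graphs are.

Two points about the original statement need care. First, it names a particular adversary, and that adversary fails on some graphs, as noted in \cite{AMM}. Any correct proof has to replace it. Second, it chooses $b$ after the graphs, and no absolute $b$ works on the whole range. Proposition~\ref{prop:star} verifies both points. We obtain $b=1/(320\beta)$ on the whole range, and the absolute value $b=1/550$ under two conditions that are close to necessary. For fixed $\beta$ and $c$, these conditions hold for all large $T$.

\begin{table}[t]
\centering
\footnotesize
\begin{tabular}{llll}
\toprule
\textbf{Work} & \textbf{Feedback} & \textbf{Noise} & \textbf{Lower bound}\\
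\midrule
\cite{DDKP} & MAB & multi-scale walk & $K^{1/3}T^{2/3}/\log T$\\
\cite{Gan} & MAB & a multi-scale walk on each time segment & $K^{1/3}T^{2/3}/\log^{2/3}(2+T/K)$\\
\cite{AMM} & fixed graph & multi-scale walk & $T^{2/3}/\log T$\\
\cite{CCC} & fixed graph & several multi-scale walks, random signs & $\gamma^{1/3}T^{2/3}/\mathrm{polylog}(KT)$\\
Theorem~\ref{thm:main} & any sequence & one convolution, white noise & $\beta^{1/3}T^{2/3}/(m+\log^2T)^{1/3}$\\
\bottomrule
\end{tabular}
\caption{Lower bounds up to constants, for $c=1$, $K\le T$ and $\beta>1$. Here $\gamma$ is the domination number, and $m\le\beta$ is given in Definition~\ref{def:m}.}
\label{tab:comparison}
\end{table}

\subsection{Related Work}
Feedback graphs were introduced in \cite{MS}. Without SC, the regret for a fixed undirected graph with independence number $\alpha$ is $\tilde\Theta(\sqrt{\alpha T})$ \cite{MS,Alon17}.

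In the MAB setting with SC, batching gives regret $\tilde O(K^{1/3}T^{2/3})$ \cite{ADT}. A lower bound of order $T^{2/3}$ was proved for unbounded losses in \cite{CDS}, by hiding the best action behind a random walk shared by all actions. Dekel et al.\ \cite{DDKP} introduced the multi-scale walk to keep the losses bounded. Gan \cite{Gan} recently refined their construction and determined the minimax regret up to constants. For $c=1$, our bound has the same order as Gan's when $K\le T^{1-\delta}$ for a fixed $\delta>0$. Gan's is sharper when $K$ is close to $T$.

In the PI setting with SC, Arora, Marinov and Mohri \cite{AMM} found the error in \cite{RF}. They proved an upper bound $\tilde O(\gamma^{1/3}T^{2/3})$, along with lower bounds for non-complete undirected graphs, for unions of stars, and for certain evolving graphs. Cesa-Bianchi et al.\ \cite{CCC} determined the rate up to logarithms for every fixed graph, including graphs without self-loops, which we do not treat. Their lower bound is the closest to ours. It uses a shared multi-scale walk, a further walk for each candidate action, and random signs. Table~\ref{tab:comparison} compares the constructions.

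We borrow several ideas. Planting a slightly better action and averaging Pinsker's inequality is the method of \cite{Auer}, and shared noise comes from \cite{CDS,DDKP}. Giving loss $1$ outside an independent set, and counting how many of its members one action can see, follows \cite{MS,ACDK}. The proof in \cite{CCC} uses such a count too. Like ours, it makes loss differences noisy and charges exploration in an environment with no planted action. The matrix $A$ goes back to Bennett \cite{Ben}. Fichtenberger, Henzinger and Upadhyay \cite{FHU} used it in place of the binary tree in differentially private counting, and we make the same substitution here. The process $A\xi$ is known as fractionally integrated noise of order $1/2$ \cite{GJ,Hos}. We know of no earlier use of it in a lower bound for switching costs.

\section{Problem Formulation}
The adversary draws losses $\ell_1,\dots,\ell_T\in[0,1]^K$ before play begins. Each $G_t$ is a directed graph on $[K]=\{1,\dots,K\}$ with all self-loops, and $S_t(i)$ is the set of out-neighbors of $i$ in $G_t$. In round $t$ the player selects $i_t$, possibly at random, and then sees $\ell_t(j)$ for every $j\in S_t(i_t)$. The player may know the entire sequence $G_{1:T}$ in advance. If $M$ is the number of rounds $t\ge2$ with $i_t\ne i_{t-1}$, the expected regret is
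\[
\E\Big[\sum_{t=1}^T\ell_t(i_t)+cM-\min_{j\in[K]}\sum_{t=1}^T\ell_t(j)\Big].
\]
The expectation covers the randomness of both sides. A lower bound on it therefore gives, for each player, a fixed loss sequence on which the same bound holds.

We write $\Phi$ for the standard normal distribution function. We use three standard facts \cite{CT}. The relative entropy $\KL(P\|Q)$ between two laws of a finite sequence is the $P$-expectation of the sum of the relative entropies of the successive conditional laws. For Gaussians, $\KL(\mathcal N(0,\sigma^2)\|\mathcal N(\mu,\sigma^2))=\mu^2/(2\sigma^2)$. Finally, Pinsker's inequality states that $\TV(P,Q)\le\sqrt{\KL(P\|Q)/2}$.

\section{Lower Bound in PI setting with SC}
The bound involves two parameters of the graphs. The first is that of \cite{RF}.

\begin{defn}
Fix a largest set $\I\subseteq[K]$ such that no $G_t$ has an edge between two distinct members of $\I$. Its size $\beta=\beta(G_{1:T})$ is the independence sequence number.
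\end{defn}

\begin{defn}\label{def:m}
Let $B=\lceil c/2\rceil$. We write $m$ for the largest number of distinct members of $\I$ that a single action reveals during at most $B$ consecutive rounds.
\end{defn}

We always have $1\le m\le\beta$. In the MAB setting $\beta=K$ and $m=1$. Throughout, $H=1+\ln T$.

\begin{theorem}\label{thm:main}
Let $T\ge1$, $c>0$ and $\beta(G_{1:T})>1$. Against Algorithm~\ref{alg:adv}, every player has expected regret at least
\[
\frac1{320}\min\left\{T,\ \frac{c^{1/3}\beta^{1/3}T^{2/3}}{(m+H^2)^{1/3}}\right\}.
\]
\end{theorem}

The adversary uses the coefficients of the power series $(1-z)^{-1/2}=\sum_{r\ge0}h_rz^r$, namely
\[
h_0=1,\qquad h_r=\Big(1-\frac1{2r}\Big)h_{r-1}.
\]
For $n\le T$, let $A$ be the $n\times n$ lower triangular matrix with $A_{s,u}=h_{s-u}$ for $u\le s$.

\begin{algorithm}[t]
\caption{Adversary's strategy}\label{alg:adv}
\begin{algorithmic}[1]
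\State Set $\epsilon=\min\big\{1,\ (c\beta)^{1/3}\big((m+H^2)T\big)^{-1/3}\big\}$.
\State If $c>\epsilon T/160$, draw $X$ uniformly from $\I$, output $\ell_t(j)=\one(j\ne X)$ for all $t,j$, and stop.
\State Cut the first $nB$ rounds into $n=\lfloor T/B\rfloor$ blocks of length $B$.
\State With probability $1/2$ set $X=0$. Otherwise draw $X$ uniformly from $\I$.
\State Independently draw $\xi_s\sim\mathcal N(0,1/H)$ and $\eta_s(j)\sim\mathcal N(0,1)$ for $s\in[n]$ and $j\in\I$.
\State Set $W=A\xi$ and
\[
\lambda_s(j)=\begin{cases}\frac12\,\one\big(W_s+\eta_s(j)>\epsilon\one(j=X)\big), & j\in\I,\\[2pt] 1,& j\notin\I.\end{cases}
\]
\State Output $\ell_t=\lambda_s$ for every round $t$ of block $s$, and $\ell_t=0$ for $t>nB$.
\end{algorithmic}
\end{algorithm}

The planted action $X$ has an advantage of order $\epsilon$, and $X=0$ means that nothing is planted. Line 2 covers the case in which a single switch already costs more than the claimed bound. The blocks ensure that a visit outside $\I$ costs about as much as a switch. For $c\le2$ they are single rounds.

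A player whose visits to $X$ have indicator vector $x$ faces the shared noise $W-\epsilon x=A(\xi-\epsilon A^{-1}x)$. The evidence about $X$ in this sequence is thus measured by $\|A^{-1}x\|^2$. The next lemma bounds this quantity by the number of switches, and it is all that we need to know about $A$.

\begin{lemma}\label{lem:root}
Every row of $A$ has squared norm at most $H$. Moreover, let $x\in\{0,1\}^n$, put $x_0=0$, and call $s\in[n]$ a jump if $x_s\ne x_{s-1}$. If $x$ has $J$ jumps, then $\|A^{-1}x\|^2\le HJ$.
\end{lemma}

Theorem~\ref{thm:main} gives the bound of Rangi and Franceschetti by direct substitution.

\begin{corollary}\label{cor:RF}
Let $T\ge2$, $c>0$ and $\beta(G_{1:T})>1$. Against Algorithm~\ref{alg:adv}, every player has expected regret at least \eqref{eq:RF}\\
$(i)$ with $b=1/(320\beta)$, whenever $T\ge27c\log_2^{3/2}(T)/\beta^2$;\\
$(ii)$ with $b=1/550$, whenever $c\beta\le T\log_2^3T$ and $m\le\log_2^3T$.
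\end{corollary}

The first condition in $(ii)$ is necessary up to a constant, because a player who never switches has regret at most $T$. The next proposition shows that the second condition cannot be dropped, and that the adversary of \cite{RF} had to be changed. Both facts are essentially in \cite{AMM}; see also \cite{CCC}. They play no part in the proof of the lower bound.

\begin{proposition}\label{prop:star}
Let $c=1$ and $T\ge2$, and let every $G_t$ be the same undirected star with $\beta\ge2$ leaves.\\
$(i)$ Some player has expected regret at most $4$ against the adversary in \cite[Algorithm 1]{RF}.\\
$(ii)$ Some player has expected regret at most $7\,T^{2/3}\ln^{1/3}(\beta+1)$ against every adversary.
\end{proposition}

On a star $m=\beta$, so \eqref{eq:RF} can hold there with an absolute $b$ only if $m/\ln(m+1)=O(\log^3T)$. This matches the condition in Corollary~\ref{cor:RF}$(ii)$ up to the factor $\ln(m+1)$. It fails for $\beta=T$ and large $T$, although that choice satisfies the hypothesis of \cite{RF}.

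On the other hand, fix $c$ and a graph with independence number $\alpha>1$. For all large $T$, Theorem~\ref{thm:main} gives regret $\Omega(c^{1/3}\alpha^{1/3}(T/\log T)^{2/3})$ with an absolute constant. This is consistent with the upper bounds in terms of $\gamma$ in \cite{AMM,CCC}, since for such $T$ the ratio $\alpha/\gamma$ is smaller than the logarithmic factors.

\section{Conclusion}
The $T^{2/3}$ lower bound with SC needs a noise process of bounded variance that hides a shift with few jumps. The square root of the summation matrix has both properties for elementary reasons, and a noisy threshold turns it into bounded losses for any sequence of graphs with $\beta>1$. We have not determined whether the factor $\alpha^{1/3}$ in the large-$T$ bound is tight for every fixed graph with $\alpha>1$. For bandits it is, by \cite{Gan}.

\appendix
\section{Proof of Theorem \ref{thm:main}}
\begin{proof}
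The claimed bound equals $\epsilon T/320$. By conditioning on the player's random bits, we may assume that the player is deterministic.

Suppose first that $c>\epsilon T/160$. With probability at least $1/2$ the first action is not $X$, and the player then either switches or loses $T$. The expected regret is at least $\min\{c,T\}/2\ge\epsilon T/320$. From now on $c\le\epsilon T/160$, so $B\le T$ and $nB\ge T/2$.

For $i\in\I\cup\{0\}$, let $\E_i$ and $R_i$ be the expectation and the expected regret given $X=i$. Let $a_s$ be the first action played in block $s$, and let $N$ be the number of blocks with $a_s\notin\I$.

\medskip\noindent\emph{Step 1: regret.}
The player's loss in block $s$ is $B\lambda_s(a_s)$ unless there is a switch inside the block, in which case it is smaller by at most $B-1\le c/2$. Hence, for every $j\in\I$,
\[
R_i\ge\E_i\Big[B\sum_{s=1}^n\big(\lambda_s(a_s)-\lambda_s(j)\big)+\frac c2M\Big].
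\]
Given $X$, $\xi$ and $\eta_1,\dots,\eta_{s-1}$, the action $a_s$ is determined, and each $j\in\I$ has mean loss $\frac12\Phi(W_s-\epsilon\one(j=X))\le\frac12$ in block $s$. The other actions have loss $1$. Put $g(w)=\Phi(w)-\Phi(w-\epsilon)$. Taking any $j\in\I$ when $i=0$, and $j=i$ otherwise, and using $B\ge c/2$, we get
\begin{equation}\label{eq:regret}
R_0\ge\frac c4\,\E_0[M+N],\qquad
R_i\ge\frac B2\,\E_i\Big[\sum_{s=1}^n g(W_s)\one(a_s\ne i)\Big]\quad(i\in\I).
\end{equation}
In particular all $R_i$ are nonnegative. Since $X=0$ has probability $1/2$, we are done if $R_0>\epsilon T/160$. So assume that $R_0\le\epsilon T/160$.

\medskip\noindent\emph{Step 2: information.}
Let $x^i_s=\one(a_s=i)$, so that $x^0=0$, and let $Y=W-\epsilon x^X$. We keep a record of the game. At the start of block $s$ we write down
\[
U_s=\xi_s-\epsilon\,(A^{-1}x^X)_s .
\]
When an action $j\in\I$ is observed for the first time in block $s$, we write down
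\[
V_s(j)=\eta_s(j)-\epsilon\big(\one(j=X)-\one(a_s=X)\big),
\]
taking simultaneous observations in increasing order of $j$. Then $Y=AU$ and $\lambda_s(j)=\frac12\one(Y_s+V_s(j)>0)$. As $A$ is lower triangular, the record up to any time determines all losses observed so far, and hence the next action, by a rule that does not involve $X$.

Let $Q_i$ be the law of the record given $X=i$, padded with zeros to a fixed length. Each entry $U_s$ or $V_s(j)$ is a Gaussian variable not used before, plus a shift. The earlier entries determine which variable comes next. Together with $i$ they also determine the shift, because $(A^{-1}x^i)_s$ depends only on $a_1,\dots,a_s$. All shifts vanish for $i=0$. The chain rule therefore gives
\begin{equation}\label{eq:KL}
\KL(Q_0\|Q_i)=\frac{\epsilon^2}2\,\E_0\Big[H\|A^{-1}x^i\|^2+\sum_{(s,j)\text{ recorded}}\big(\one(j=i)-\one(a_s=i)\big)^2\Big].
\end{equation}

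Sum the bracket over $i\in\I$. The vectors $x^i$ have at most $2(M+1)$ jumps in total, so by Lemma~\ref{lem:root} the first terms add up to at most $2H^2(M+1)$. A recorded pair $(s,j)$ contributes at most $2$, and contributes nothing if $j=a_s$. To count the pairs with $j\ne a_s$, cut each block into maximal runs of a single action. If $a_s\in\I$, the first run reveals no such $j$, because $\I$ is independent. There are at most $M+N$ other runs in all, and each reveals at most $m$ members of $\I$. So the second terms add up to at most $2m(M+N)$.

By \eqref{eq:regret} and our bounds on $c$ and $R_0$, we have $\E_0[1+M+N]\le(c+4R_0)/c\le\epsilon T/(32c)$. Thus
\[
\frac1\beta\sum_{i\in\I}\KL(Q_0\|Q_i)\le\frac{\epsilon^2(m+H^2)}\beta\cdot\frac{\epsilon T}{32c}\le\frac1{32}.
\]
Pinsker's inequality and the concavity of the square root give $\frac1\beta\sum_{i\in\I}\TV(Q_0,Q_i)\le\frac18$.

\medskip\noindent\emph{Step 3: comparison.}
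For $i\in\I$, let $F_i=\sum_s g(Y_s)\one(a_s\ne i)$. This is a function of the record. It lies in $[0,2\epsilon n/5]$, since $0\le\Phi'\le2/5$. When $X=i$ and $a_s\ne i$ we have $Y_s=W_s$, so \eqref{eq:regret} says that $R_i\ge\frac B2\E_i[F_i]$.

When $X=0$ we have $Y=W$, and for any $j\in\I$,
\[
\E_0[g(W_s)]=\mathbb P\big(0<W_s+\eta_s(j)\le\epsilon\big)\ge\epsilon/5 .
\]
Indeed, by Lemma~\ref{lem:root} the centered Gaussian $W_s+\eta_s(j)$ has variance in $[1,2]$, so its density on $[0,1]$ is at least $e^{-1/4}/\sqrt{4\pi}>1/5$. Each $a_s$ differs from at least half of the members of $\I$, so $\frac1\beta\sum_{i\in\I}\E_0[F_i]\ge\epsilon n/10$. By Step 2,
\[
\frac1\beta\sum_{i\in\I}R_i\ \ge\ \frac B2\Big(\frac{\epsilon n}{10}-\frac{2\epsilon n}5\cdot\frac18\Big)=\frac{\epsilon nB}{40}\ \ge\ \frac{\epsilon T}{80}.
\]
Since $X\in\I$ with probability $1/2$ and $R_0\ge0$, the expected regret is at least $\epsilon T/160$.
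\end{proof}

\section{Proof of Lemma \ref{lem:root}}
\begin{proof}
Squaring $(1-z)^{-1/2}$ gives $\sum_{u=0}^rh_uh_{r-u}=1$ for every $r\ge0$. Since $h$ is positive and decreasing, it follows that $(r+1)h_r^2\le1$. Hence $\sum_{r<n}h_r^2\le H$, which is the first claim.

The same identity says that $A^2$ takes partial sums. So with $d_s=x_s-x_{s-1}$ we have $x=A^2d$, and $(A^{-1}x)_s=\sum_{u\le s}h_{s-u}d_u$. Read from $u=s$ downward, the nonzero terms of this sum alternate in sign and decrease in size. Therefore $|(A^{-1}x)_s|\le h_{s-u}$, where $u$ is the last jump up to time $s$; the sum is zero if there is no such jump. Square and sum over $s$. Each of the $J$ jumps contributes at most $\sum_{r<n}h_r^2\le H$.
\end{proof}

\section{Proof of Corollary \ref{cor:RF}}
\begin{proof}
Put $L=\log_2T\ge1$ and $\Lambda=(c\beta)^{1/3}T^{2/3}/L$, and note that $H\le2L$. In case $(i)$ we have $c\le\beta^2T$, so $T\ge\Lambda/\beta$. Also $m+H^2\le(\beta+4)L^3\le\beta^3L^3$. Both terms of the minimum in Theorem~\ref{thm:main} are thus at least $\Lambda/\beta$. In case $(ii)$ we have $T\ge\Lambda$ and $m+H^2\le5L^3$. Both terms are then at least $\Lambda/5^{1/3}$, and $320\cdot5^{1/3}<550$.
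\end{proof}

\section{Proof of Proposition \ref{prop:star}}
\begin{proof}
$(i)$ Here $\I$ is the set of leaves. The adversary of \cite{RF} picks a leaf $X$ and gives action $j$ the loss $W'_t+\frac12-\epsilon'\one(j=X)+\epsilon'\one(j\notin\I)$, clipped to $[0,1]$. In this formula $\epsilon'>0$, and $W'$ is the multi-scale walk, for which $W'_1\sim\mathcal N(0,\sigma^2)$ with $\sigma=1/(9\log_2T)$. So $X$ has minimal loss in every round, and it is the unique best leaf in round $1$ if $|W'_1|<1/2$. Play the center once, and then stay on the leaf whose loss was smallest. The expected regret is at most
\[
2+T\,\mathbb P(|W'_1|\ge1/2)\le2+2Te^{-1/(8\sigma^2)}\le4 .
\]

$(ii)$ Here $K=\beta+1$. If $\ln K>T$, a player who never switches meets the bound. Otherwise use $q=\lfloor T/\tau\rfloor$ batches of length $\tau=\lceil(T/\ln K)^{1/3}\rceil$. On any $q$ vectors in $[0,1]^K$, suitably tuned exponential weights has regret at most $\sqrt{q\ln(K)/2}$ \cite[Theorem 2.2]{CL}. In each batch, play an action drawn from the current weights, except in one uniformly random round, in which the center is played. At the end of the batch, update the weights with the loss vector seen in that round. Given the past, this vector is an unbiased estimate of the average loss vector of the batch. Each batch adds at most one unit of loss and three switches, and no switch is made after the last batch. The expected regret is therefore at most
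\[
\tau\sqrt{q\ln(K)/2}+4q+\tau\le7\,T^{2/3}\ln^{1/3}K,
\]
where we used $(T/\ln K)^{1/3}\le\tau\le2(T/\ln K)^{1/3}$.
\end{proof}

\end{document}
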